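# Empirical Bayes Portfolios by an Exchange Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Cover and Gluss that, in a market with finitely many possible return vectors, a sequential investor can come within $c/\sqrt n$ of the growth rate of the best constant portfolio, on every sequence and at every time $n$. The proof rests on one observation: if today's vector has occurred $N\ge1$ times before, then including today in the data raises the return of the empirically optimal portfolio on that vector by a factor of at most $(N+1)/N$. These factors telescope. When all returns are positive, the investor simply uses the best portfolio for the past. When zero returns are allowed, he also spreads a vanishing fraction of his capital evenly over the stocks. In both cases the error is in fact $O((\ln n)/n)$.

## 1. INTRODUCTION

We study an investor who sees only the past and wishes to do as well as the best constant portfolio chosen in hindsight.

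A market vector $x\ge0$ in $\mathbf R^m$ lists the returns per unit invested in $m$ stocks over one day. A portfolio is a vector $b\ge0$ whose entries sum to 1, and it multiplies capital by $b^tx$. For a market sequence $x_1,x_2,\dots$, put

$$S_n(b)=\prod_{k=1}^n b^tx_k,\qquad S_n^*=\max_b S_n(b),\qquad S_0(b)=S_0^*=1. \tag{1.1}$$

Thus $S_n^*=e^{nW^*(F_n)}$, where $W^*(F_n)$ is the largest expected log return under the empirical distribution $F_n$ of $x_1,\dots,x_n$.

Cover and Gluss [1] showed that $W^*(F_n)$ can be achieved sequentially to within $c/\sqrt n$ when the market vectors lie in a finite set. They project onto the Bayes envelope and apply Blackwell's approachability argument. Their theorem also follows from the later bounds for universal portfolios [2, 3]. The simplest proof known to us is that of Blum and Kalai [4]. It represents the investor's capital as an integral over all portfolios, restricts the integral to a small copy of the simplex near the optimum, and balances the volume of this copy against the loss incurred on it. For positive returns one can also use gradient methods [5, 6], which require a linearization, a potential function, and a step size. These later arguments do not need a finite set of vectors. Recent work on general markets has concentrated on computational cost [7, 8].

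Our aim is to show that for the theorem of [1] no strategy has to be designed. With positive returns, as the proof in [1] requires, it suffices to take

$$b_k=\text{any maximizer of }S_{k-1}(b). \tag{1.2}$$

The proof uses no projection, integral, potential function, or tuned parameter. It consists of one exchange argument and a telescoping product.

Rule (1.2), now called *follow the leader*, is classical. So is the comparison of successive leaders in (3.4) below, which goes back to Hannan [9]; see also [10]. The rule was analyzed under regularity conditions by Merhav and Feder [11] and by Gaivoronski and Stella [12]. Hazan, Agarwal, and Kale [13] obtained an error of order $(\ln n)/n$ for returns bounded above and away from zero, using an estimate on determinants. What we contribute is the replacement of these analyses by Lemma 1, which we have not found in the literature. No cited result is used in the proof.

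## 2. A PRELIMINARY PROPERTY

In this section the market vectors are nonnegative and nonzero. The equally weighted portfolio then has positive return every day, so every $S_k^*$ is positive. The portfolios $b_k$ are given by (1.2), with ties broken in any way that depends only on the past.

**LEMMA 1.** *If $x_k$ occurs $N\ge1$ times among $x_1,\dots,x_{k-1}$, then*

$$\frac{b_{k+1}^tx_k}{b_k^tx_k}\le\frac{N+1}{N}. \tag{2.1}$$

*Proof.* Put $u=b_k^tx_k$ and $v=b_{k+1}^tx_k$. Among all pairs of portfolios, $(b_k,b_{k+1})$ maximizes the product

$$S_{k-1}(b_k)\,S_k(b_{k+1})=u^Nv^{N+1}\prod_{j<k,\ x_j\ne x_k}(b_k^tx_j)(b_{k+1}^tx_j)>0. \tag{2.2}$$

Suppose that $v/u>(N+1)/N$. Move each of the two portfolios a small fraction $\varepsilon$ of the way toward the other.

For each $j$, the numbers $b_k^tx_j$ and $b_{k+1}^tx_j$ keep their sum and get no farther apart, so their product does not decrease. The factor $u^Nv^{N+1}$ becomes $(u+\delta)^N(v-\delta)^{N+1}$, where $\delta=\varepsilon(v-u)>0$. For small $\varepsilon$ this is a strict increase, since the logarithmic derivative at $\delta=0$ is $N/u-(N+1)/v>0$. So (2.2) increases, a contradiction. ∎

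## 3. SEQUENTIAL EMPIRICAL BAYES PORTFOLIOS

Let $X$ be a finite set of nonnegative vectors in $\mathbf R^m$, and let $M$ be its cardinality. Write $\hat S_n$ for the capital of the sequential investor after $n$ days, starting from 1.

**THEOREM 1** (Cover and Gluss). *There is a sequence of portfolios, the $k$th depending only on $x_1,\dots,x_{k-1}$, such that*

$$\frac1n\ln\hat S_n\ge W^*(F_n)-\frac c{\sqrt n} \tag{3.1}$$

*for all $n\ge1$ and all $x_1,\dots,x_n\in X$, where $c$ depends only on $X$. More precisely:*

(a) *Suppose the vectors in $X$ have positive entries, and let $K\ge 1$ be the largest ratio of two entries of one vector. Then the portfolios $b_k$ of (1.2) achieve*

$$S_n^*\le(Kn)^M\,\hat S_n. \tag{3.2}$$

(b) *Whether or not there are zero entries, the portfolios $\tilde b_k=(kb_k+w)/(k+1)$, with $w=(1/m,\dots,1/m)$, achieve*

$$S_n^*\le(n+1)(mn^2)^M\,\hat S_n. \tag{3.3}$$

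*Remark.* The constant in [1] involves a bound $L$ on the absolute log returns, so part (a) already covers every market for which that constant is finite. Part (b) covers the remaining finite markets. Neither rule uses $X$, $M$, or the horizon $n$.

*Proof.* (a) Since $S_k^*=S_{k-1}(b_{k+1})\,b_{k+1}^tx_k\le S_{k-1}^*\,b_{k+1}^tx_k$, we have

$$\frac{S_n^*}{\hat S_n}\le\prod_{k=1}^n\frac{b_{k+1}^tx_k}{b_k^tx_k}. \tag{3.4}$$

Group the factors by the value of $x_k$. The first occurrence of a vector contributes at most $K$, and Lemma 1 bounds the later ones. Hence a vector that occurs $r\ge1$ times contributes at most

$$K\cdot\frac21\cdot\frac32\cdots\frac r{r-1}=Kr\le Kn. \tag{3.5}$$

This proves (3.2). Since $\ln n\le\sqrt n$, we obtain (3.1) with $c=M(1+\ln K)$.

(b) If one of $x_1,\dots,x_n$ is the zero vector, then $S_n^*=0$ and there is nothing to prove. Otherwise (3.4) holds with $\tilde b_k$ in the denominators. Use $\tilde b_k\ge kb_k/(k+1)$ and Lemma 1 at repeated occurrences, and $\tilde b_k\ge w/(k+1)\ge b_{k+1}/(m(k+1))$ at first occurrences. The $k$th factor is then at most

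$$\frac{k+1}k\cdot\frac{N+1}N\qquad\text{or}\qquad\frac{k+1}k\cdot mn,$$

respectively. The factors $(k+1)/k$ multiply to $n+1$, and the others multiply as in (3.5) with $mn$ in place of $K$. This proves (3.3). Since $\ln(n+1)\le\sqrt n$, we obtain (3.1) with $c=1+M(2+\ln m)$. ∎

*Remark.* The last estimate in the proof in [1] is two-sided, and its constant grows like $\sqrt M$ for fixed $L$. Both features hold in case (a). First, $S_k^*\ge S_k(b_k)=S_{k-1}^*\,b_k^tx_k$ gives $\hat S_n\le S_n^*$. Second, let $r_1,r_2,\dots$ be the multiplicities of the vectors that occur. Since $K\le e^{2L}$, (3.5) and the Cauchy–Schwarz inequality give

$$0\le W^*(F_n)-\frac1n\ln\hat S_n\le\frac1n\sum_i\ln(Kr_i)\le\frac{2L+1}n\sum_i\sqrt{r_i}\le\frac{(2L+1)\sqrt M}{\sqrt n}. \tag{3.6}$$

## 4. EXAMPLE

Consider the market used in [1], consisting of cash and one volatile stock:

$$X=\{a_1,a_2\},\qquad a_1=(1,2),\qquad a_2=(1,1/2). \tag{4.1}$$

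Here $K=M=2$. Let $n=5000$ and let each vector occur 2500 times. The best constant portfolio is $(1/2,1/2)$, so $S_n^*=(9/8)^{2500}$ and $(1/n)\log_2S_n^*\approx.08496$.

By (3.5), rule (1.2) loses at most a factor of $5000^2$. Thus

$$\frac1n\log_2\hat S_n>.080 \tag{4.2}$$

for every ordering of the 5000 vectors. The constant in [1] guarantees about $.005$. The four orderings simulated there, with the projection algorithm, gave values between $.0837$ and $.0849$.

## 5. CONCLUDING REMARKS

Cover and Gluss suggest that the unmodified empirical distribution follows the past too closely to be safe. Lemma 1 shows why this fear is unfounded in a finite market with positive returns. Each time the market repeats a vector, the loss it can inflict with that vector is bounded more tightly.

With zero returns the fear is justified. On the sequence $(1,0),(0,1)$, rule (1.2) is ruined on the second day. Ruin can occur only at the first occurrence of a vector, and the small evenly invested reserve in Theorem 1(b) is enough to prevent it unless every stock returns zero.
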